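# Universal Computation in a Single Brain Area

Claude

*Autonomous unpublished manuscript*

**Abstract.** NEMO is a mathematical model of the brain built from random synapses, $k$-winners-take-all and Hebbian plasticity. The known simulations of Turing machines in this model need a further ingredient that tells areas when to fire: either a control program or specially wired interneurons. We show that this ingredient is unnecessary. One randomly connected area, never inhibited and with plasticity always on, becomes a universal computer after a fixed sequence of stimuli. The stimuli are chosen without knowledge of the graph, and any plasticity rate will do. With high probability, a single trained area of fixed size simulates every Turing machine on every input, for unlimited time, and settles into a stable assembly exactly when the machine halts. Convergence to an assembly is therefore undecidable. A larger area simulates space-bounded machines with polylogarithmic slowdown. The area stores its data in synapses, and it protects its program from its own plasticity by spontaneously replaying fragments of sequences.

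## 1 Introduction

How much of a brain must be wired in advance before it can compute? The model of Papadimitriou et al. (2020), now called NEMO, makes this question precise. A brain area is a random directed graph. At each step the $k$ neurons with the largest input fire, and the synapses that drove them are strengthened. These rules give rise to *assemblies*, sets of neurons that fire together and reinforce one another.

To obtain general computation, Papadimitriou et al. added a program that inhibits and disinhibits areas. Dabagia, Papadimitriou and Vempala (2024) set out to remove this program. They showed that NEMO memorizes sequences, learns finite state machines, and simulates Turing machines. Control, however, survives in the wiring. Their Turing machine has ten areas, governed by long-range interneurons that evaluate prescribed logical conditions and keep areas open for prescribed numbers of steps. Training requires making designated internal assemblies fire, and a computation of $T$ steps requires areas of size at least $T^2$.

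There is good reason to expect that some control is necessary, since Hebbian plasticity makes an area repeat whatever it did before. Suppose that an area runs without input, that its winners always have positive input, and that any two of its firing sets are equal or disjoint. When a set recurs for the first time, the only change in its outgoing synapses is that those to its previous successor have grown. The same successor therefore follows, and the argument repeats at every later step. Within $n/k$ steps, an area of $n$ neurons is locked in a cycle.

In this paper we prove that a single area is nevertheless universal. It needs no long-range interneurons, no designed synapses and no pause in plasticity. The teacher presents stimuli, and never observes the area or learns its graph. Our main result, Theorem 1, says that such an area can be taught any machine made of a Boolean circuit and unbounded counters. Three consequences follow.

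- An area can run a finite state machine on an infinite input stream without ever making an error.
- One area of fixed size, trained once, simulates all Turing machines on all inputs. In particular, no algorithm decides whether its activity converges to an assembly.
- An area whose size depends on the space of a computation, but not on its duration, carries out that computation with polylogarithmic slowdown.

### 1.1 The Neural Model

**The area.** The area $A$ has $n$ neurons. Each ordered pair of distinct neurons is a synapse independently with probability $p$. An input area consists of disjoint *groups* of $k$ neurons, and each input neuron has a synapse to each neuron of $A$ independently with probability $p$. All weights are initially $1$.

**The dynamical system.** Suppose a set $Z$ of neurons fires, in $A$ and the input area together. Each neuron of $A$ receives the total weight of its synapses from $Z$. The $k$ neurons with the largest totals, called the *cap*, fire next, with ties broken uniformly at random. Every synapse from $Z$ to the new cap is then multiplied by $1+\beta$, where $\beta>0$. These are the equations of Dabagia et al. (2024) for one area that is never inhibited. As in those equations, weights are not renormalized; we return to this in Section 4.

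**Training.** A *stimulus* is a union of at most two groups. A *presentation* is a finite sequence of stimuli, one per step. As in Dabagia et al. (2024), it begins from rest, with no neuron of $A$ firing. A *curriculum* is a finite list of presentations. After the last presentation the area keeps running and is never returned to rest.

Throughout, $D$ is the least integer with
$$(1+\beta)^D>3k .$$
For fixed $\beta$ we have $D=O(\log k)$.

### 1.2 Related work

The closest results are the two Turing machine simulations described above. Inhibition between areas remains one of the six principles of NEMO in the formulation of Mitropolsky and Papadimitriou (2025). On the side of convergence, Papadimitriou and Vempala (2019) proved that a repeated stimulus creates an assembly, and Reid and Vempala (2023) studied the cap process without plasticity on geometric graphs. In other random recurrent networks, Hebbian learning is known to simplify the dynamics (Siri et al., 2008).

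Finite neural networks with designed weights and unbounded precision are universal (Siegelmann and Sontag, 1995). So are networks with a growing memory module (Chung and Siegelmann, 2021) and controllers equipped with an unbounded spatial memory (He and Wu, 2026). Maass (2000) established the power of winner-take-all gates with designed weights. Cabessa and Siegelmann (2014) studied networks whose weights follow arbitrarily prescribed trajectories. In our setting the graph is random, all weights start equal, and they change only by Hebb's rule. We use the universality of counter machines (Minsky, 1967) and the circuit simulation of Pippenger and Fischer (1979).

**Replay in neuroscience.** The hippocampus spontaneously reactivates earlier patterns of activity (Wilson and McNaughton, 1994). The idea that rehearsal protects what a network has learned is well established (Robins, 1995; Fauth and van Rossum, 2019). So is the idea that synapses can hold working memory (Mongillo et al., 2008). Our construction draws on both. The difficulty here is that the same plastic area must compute, store the data, and schedule its own rehearsal.

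## 2 Computation in a single area

### 2.1 Learning a machine from stimuli

**Circuit machines.** A *circuit machine* has finitely many state bits and finitely many integer counters, all initially zero. It is controlled by a circuit of NOR gates of fan-in at most two. At each step the circuit receives the state bits, one bit per counter saying whether that counter is positive, and a fixed number of fresh input bits. Its outputs, which are distinct gates, are:

- the new state bits;
- two bits per counter, meaning "add one" and "subtract one";
- two bits meaning "accept" and "reject", at most one of which is $1$. Either one halts the machine.

The *size* $S$ of the machine is the number of nodes of the circuit.

**Feeding input.** Time after training is divided into *tours* of $\tau$ steps, one tour per step of the machine. Each of the circuit's fresh input bits is assigned a group. This group is presented at four fixed times in every tour, and at a fifth fixed time exactly when the bit is $0$. The four fixed presentations carry no information and serve only to keep the input synapses growing. The stimuli may stop for good between any two tours, and all later input bits then count as $1$.

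**Theorem 1 (Simulation in one area).** *There is an absolute constant $C$ with the following property. Let $\mathcal M$ be a circuit machine of size $S$, let $\beta>0$ and $0<\delta<1$, and suppose that*
$$kp\ge 18\ln n,\qquad n\ge Ck^2D^4S^2/\delta .$$
*From $\mathcal M$ and $D$ alone one can compute a tour length $\tau=O(D^2S)$, a feeding schedule, and a curriculum of $O(D\tau^3)$ stimuli on $O(\tau)$ groups. With probability at least $1-\delta$, the trained area satisfies the following for all input streams simultaneously.*

1. *For each state bit there are a position in the tour and two distinct $k$-sets. Whenever $\mathcal M$ executes a step $t$, the cap at that position of tour $t$ is the first or the second set, according to the value of the bit at the start of the step.*
2. *There are disjoint $k$-sets $A_{\rm acc}$ and $A_{\rm rej}$. If $\mathcal M$ accepts (rejects) at step $t$, the cap becomes $A_{\rm acc}$ ($A_{\rm rej}$) during tour $t$, and stays there as long as no further stimulus is presented.*
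3. *If $\mathcal M$ never halts, no two consecutive caps are equal.*

All the risk of failure lies in training. Once training succeeds, the area is correct forever, although it keeps changing its weights at every step.

### 2.2 Finite state machines

A finite state machine with states $Q$ and alphabet $\Sigma$ is a circuit machine of size $O(|Q||\Sigma|)$ without counters. Use one bit per state and one per symbol, with the bit of the initial state complemented. Theorem 1 then gives the following.

**Corollary 2.** *If $kp\ge18\ln n$ and $n\ge C'k^2D^4|Q|^2|\Sigma|^2/\delta$, for an absolute constant $C'$, then with probability at least $1-\delta$ one trained area tracks the state of the machine on every infinite input stream. It spends $O(D^2|Q||\Sigma|)$ steps per symbol.*

### 2.3 Turing completeness

Fix an effective numbering of the pairs $(M,w)$, where $M$ is a Turing machine and $w$ is an input. To *feed the number $e$* is to feed the bit $0$ for $e$ tours and then stop all stimuli.

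**Theorem 3 (A universal area).** *There is an absolute constant $C'$ with the following property. Suppose $kp\ge18\ln n$ and $n\ge C'k^2D^4/\delta$. There is a curriculum of length $O(D^7)$, depending only on $D$, after which the following holds with probability at least $1-\delta$, for all pairs $(M,w)$ simultaneously. If the number of $(M,w)$ is fed to the area, the cap is eventually always $A_{\rm acc}$ if $M$ accepts $w$, and eventually always $A_{\rm rej}$ if $M$ rejects $w$. If $M$ does not halt, the cap never becomes constant.*

**Corollary 4 (Convergence is undecidable).** *Let $\beta$ be rational. Under the conditions of Theorem 3, with probability at least $1-\delta$ the graph of $A$ has the following property. Given rational weights on its edges and an initial cap, it is undecidable whether the cap eventually becomes constant in the absence of input. This holds even for runs in which the cap is never decided by a tie.*

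The simulation in Theorem 3 is exponentially slow, and for a network of fixed size this is unavoidable. After $t$ steps each weight has at most $t+1$ possible values, so the network holds only $O(\log t)$ bits. More neurons remove the slowdown.

**Theorem 5 (Efficient simulation).** *Let $M$ be a multitape Turing machine and let $s\ge2$. Suppose $kp\ge18\ln n$ and $n\ge C_Mk^2D^4(s\log s)^2/\delta$, where $C_M$ depends only on $M$. There is a curriculum after which the following holds with probability at least $1-\delta$, for all inputs on which $M$ uses at most $s$ cells, the input included. If the initial configuration is fed in the first tour and $M$ halts after $T$ steps, the area reaches the correct one of $A_{\rm acc},A_{\rm rej}$ within $O_M(D^2(T+s)\log s)$ steps.*

Here $T$ may be exponential in $s$.

## 3 Proofs

**Proof sketches.** A synapse that has been strengthened $D$ more times than its competitors outweighs all of them together. It therefore suffices to count how often each synapse has been used.

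We first use stimuli to carve out disjoint *blocks* of neurons, three of which make up a cap. Caps can then share blocks, which escapes the locking argument of the introduction. A register is stored as the difference between the numbers of times two connections between blocks have been used.

The danger is that the computation uses some connections more than others, in a way that depends on the data, and so erodes its own program. We make the area replay each data-dependent connection a fixed number of times per tour. These numbers are large enough that the data cannot change which connection grows fastest. The replay is itself driven by a sequence whose connections are used exactly once per tour, and whose competitors are used at most once. A head start given to this sequence in training is never lost, so it needs no rehearsal of its own.

We begin with four lemmas. Let the *count* $c(i,j)$ be the number of times so far that neuron $j$ has fired one step after neuron $i$. If the synapse $(i,j)$ exists, its weight is $(1+\beta)^{c(i,j)}$.

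**Lemma 6 (Margin).** *Suppose a set $Z$ of at most $3k$ neurons fires, and let $Y\subseteq A$ be a $k$-set. Suppose that all counts from $Z$ to $A\setminus Y$ are at most $\theta$, and that every neuron of $Y$ has a synapse from $Z$ with count at least $\theta+D$. Then the next cap is $Y$.*

*Proof.* Neurons outside $Y$ receive at most $3k(1+\beta)^\theta<(1+\beta)^{\theta+D}$. ∎

A *handle* for a $k$-set $P$ is a group whose counts are zero to $A\setminus P$ and have a common value, at least $10D$, to $P$. This value is its *strength*. Let $\mathcal E$ be the event that every neuron of $A$ has a synapse from every group. On $\mathcal E$, presenting a handle from rest fires $P$ and raises the strength by one.

**Lemma 7 (Selection).** *Condition on $\mathcal E$. Let $P_1,\dots,P_m$ have handles, where $0\le m\le9$ and repetitions are allowed, and let $f=\sum_i\mathbf 1_{P_i}$. With two unused groups and $O(D)$ presentations of one stimulus each, the teacher obtains a handle for a set $P$ consisting of the $k$ neurons with the largest values of $f$. Ties in $f$ are resolved uniformly at random, independently of all earlier caps.*

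*Proof.* Call the unused groups $u$ and $u'$. For each $i$, present $u$ together with the handle of $P_i$, $D$ times. Counts from $u$ stay at most $9D$, so $P_i$ fires each time by Lemma 6. Afterwards the count from $u$ to neuron $j$ is $Df(j)$.

Now present $u$ alone, and let $P$ be the cap. Neuron $j$ receives $d_j(1+\beta)^{Df(j)}$, where $d_j\in[1,k]$ is its number of synapses from $u$. A larger value of $f$ therefore always wins. Given $\mathcal E$, the $d_j$ are independent and identically distributed, and they have not affected any earlier cap. By symmetry, the choice among neurons with equal $f$ is uniform.

Further presentations of $u$ fire $P$ again, since they raise only the inputs of $P$. After $10D$ of them, the counts from $u$ are at least $10D$ on $P$ and at most $9D$ elsewhere. Finally present $u\cup u'$, $10D$ times. By Lemma 6 the cap is $P$ each time, so $u'$ becomes a handle for $P$. ∎

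We call this operation *selecting by $f$*. In the next lemma we are given names for blocks, each assigned to one of three *lanes*. A *pattern* is a triple of blocks, one from each lane.

**Lemma 8 (Blocks).** *Let $kp\ge18\ln n$. Suppose we are given at most $N$ blocks, a list of at most $N$ patterns, and at most $N$ reserved groups. There is a curriculum of $O(DN)$ presentations of one stimulus each, on $O(N)$ other groups, after which the following hold with probability $1-O(N^2k^2/n)$.*

1. *The blocks are realized as disjoint subsets of $A$, and every pattern has exactly $k$ neurons.*
2. *Every listed pattern has a handle.*
3. *Every neuron of $A$ has a synapse from every block and from every group.*

*All counts from $A$ and from the reserved groups are still zero.*

*Proof.* The event $\mathcal E$ fails with probability $O(Nne^{-kp})=O(Nn^{-17})$. Condition on it.

Selecting by $f=0$, create independent uniform $k$-sets $E_1,E_2,E_3$, and one more set $E_b$ for each block $b$. They are pairwise disjoint except with probability $(N+3)^2k^2/n$. Assume that they are.

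Select by $\mathbf 1_{E_1}+\mathbf 1_{E_2}+\mathbf 1_{E_3}$. This gives a uniform $k$-subset $P$ of $E_1\cup E_2\cup E_3$. Put $K_\lambda=P\cap E_\lambda$. By the inequality of Hoeffding (1963) for sampling without replacement,
$$\Pr\bigl(|K_\lambda|\le k/6\bigr)\le e^{-k/18}\le 1/n .$$

For a block $b$ in lane $\lambda$, select a set $P_b$ by
$$2\cdot\mathbf 1_P+2\sum_{\mu\ne\lambda}\mathbf 1_{E_\mu}+3\cdot\mathbf 1_{E_b}.$$
This function is $4$ on $P\setminus K_\lambda$, is $3$ on $E_b$, and is at most $2$ elsewhere. So $P_b$ consists of $P\setminus K_\lambda$ and a subset of $E_b$ of size exactly $|K_\lambda|$. Take that subset as the block $b$. This proves (1).

For a listed pattern $(b_1,b_2,b_3)$, select by
$$\sum_{\lambda=1}^3\bigl(\mathbf 1_{P_{b_\lambda}}+2\cdot\mathbf 1_{E_{b_\lambda}}\bigr).$$
This function is $3$ on the pattern and at most $2$ elsewhere, which proves (2). Each function used is a sum of at most nine indicators.

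Every presentation has one stimulus and begins from rest, so the synapses inside $A$ have played no part. The blocks are therefore independent of them. A given neuron lacks a synapse from a given block of size at least $k/6$ with probability at most $e^{1-kp/6}\le e\,n^{-3}$. A union bound gives (3). ∎

Next we reduce circuit machines to a simpler form. An *addition program* has instructions $1,\dots,d$, integer registers $x_1,\dots,x_d$ with initial values in $\{0,1\}$, and an integer matrix $U$. A *sweep* executes the instructions in order. Instruction $i$ first obtains an *outcome* $z\in\{0,1\}$:

- If $i$ is a *reading* instruction, $z$ is a fresh input bit. Its register is unused, and column $i$ of $U$ is zero.
- Otherwise $i$ is a *test*, and $z=1$ exactly when $x_i>0$.

On outcome $0$ nothing happens. On outcome $1$, the number $U_{ij}$ is added to $x_j$ for every $j$. Some tests are marked as *halting*, and stop the program on outcome $1$.

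**Lemma 9 (Addition programs).** *A circuit machine of size $S$ is simulated, one sweep per step, by an addition program with $d=O(S)$ in which every row and column of $U$ has $\ell_1$-norm at most $4$. There are two halting tests, one for accepting and one for rejecting. Each state bit is the outcome of a fixed test that precedes them.*

*Proof.* By inserting double negations we may assume fan-out at most two. We compute the circuit and then undo the computation, in the manner of Bennett (1973).

Each node $v$ has two instructions, $v$ and $\bar v$. A sweep runs all the $v$ in topological order and then all the $\bar v$. Instruction $v$ is a reading instruction if $v$ is a fresh input bit, and all other instructions are tests. Between sweeps we maintain the following values:

- $x_{\bar v}=0$ for every $v$;
- $x_v=1$ if $v$ is a gate;
- $x_v$ is the state bit or counter itself if $v$ is the corresponding input node.

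Instruction $v$ subtracts $1$ from $x_w$ for each wire from $v$ to a gate $w$, and adds $1$ to $x_{\bar v}$. By induction, the outcome of $v$ is the value of node $v$, and so is the outcome of $\bar v$.

Instruction $\bar v$ reverses the additions made by $v$, and has at most one further effect. If $v$ is the input node of a state bit, it subtracts $1$ from $x_v$, clearing the old bit. If $v$ outputs a new state bit or a counter update, it adds $\pm1$ to the corresponding register. If $v$ outputs "accept" or "reject", then $\bar v$ is halting. This maintains the values above and gives the stated norms. ∎

### Proof of Theorem 1

Take the addition program of Lemma 9. We describe the intended sequence of caps, count how often it uses each connection, give the curriculum, and then verify that the area follows the intended sequence.

**Step 1: The intended sequence.** Put
$$\Delta_{ij}=\begin{cases}2DU_{ij}-2&\text{if $i=j$ and $i$ is a test,}\\ 2DU_{ij}&\text{otherwise.}\end{cases}$$
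For each $j$, give instruction $i$ exactly $|\Delta_{ij}|$ *slots* with *target* $j$. Their *polarity* is $1$ if $\Delta_{ij}>0$ and $0$ if $\Delta_{ij}<0$. Let $h_j$ be the total number of slots with target $j$, and let $h_j^0$ be the number of these with polarity $0$. Each instruction has at most $8D+2$ slots, and $h_j\le8D+2$.

A *unit* is a set of one or two blocks that fire together. Different units have no block in common. Consider a test $i$ with slots $g=1,\dots,m$, whose targets are $j_g$ and whose polarities are $\sigma_g$. Put $\ell=4m+5$. This test has its own units
$$C_1,\dots,C_\ell,\qquad B_4^z,\dots,B_\ell^z\ \ (z=0,1),\qquad F,\qquad M_1,\dots,M_m,\qquad V_i,V_i',V_i'',\qquad R_i,R_i',R_i''.$$
We omit the index $i$ from the first four families. The $C_t$ keep time, the $B_t^z$ remember the outcome, and the $V$ and $R$ units store the register.

The *working segment* of test $i$ with outcome $z$ is the following sequence of $\ell$ patterns. A unit written in two lanes has one block in each.

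| Row $t$ | Lane 1 | Lane 2 | Lane 3 |
|---|---|---|---|
| $1$ | $C_1$ | $R_i$ | $V_i$ |
| $2$ | $C_2$ | $C_2$ | $V_i'$ if $z=1$; $R_i'$ if $z=0$ |
| $3$ | $C_3$ | $F$ | $V_i''$ if $z=1$; $R_i''$ if $z=0$ |
| $4$ | $C_4$ | $B_4^z$ | $B_4^z$ |
| $4g+1$ | $C_t$ | $B_t^z$ | $M_g$ |
| $4g+2,\ 4g+3,\ 4g+4$, if $z=\sigma_g$ | $C_t$ | $B_t^z$ | $V_{j_g},\ V'_{j_g},\ V''_{j_g}$ in turn |
| $4g+2,\ 4g+3,\ 4g+4$, if $z\ne\sigma_g$ | $C_t$ | $B_t^z$ | $B_t^z$ |
| $\ell$ | $C_\ell$ | $B_\ell^z$ | $B_\ell^z$ |

A reading instruction $i$ has the same working segment with three changes:

- Rows 1 and 2 are omitted, along with the units $C_1,C_2,V_i,V_i',V_i'',R_i,R_i'$.
- The unit $C_3$ occupies lanes 1 and 3.
- The unit $R_i''$ is a reserved input group. It occupies no lane, and is presented along with row 3 exactly when $z=0$.

A *frame* is a pattern together with the reserved group, if any, that fires with it.

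Define the *successor* of a unit by
$$C_t\to C_{t+1},\qquad B_t^z\to B_{t+1}^z,\qquad F\to B_4^1,\qquad M_g\to V_{j_g},$$
$$V_i\to V_i'\to V_i'',\qquad R_i\to R_i'\to R_i''\to B_4^0 .$$
The units $C_\ell$, $B_\ell^z$ and $V_i''$ have no successor, and every chain of successors ends at one of them.

A *replay* of a unit is a sequence of frames containing that unit, then its successor, and so on to the end of the chain. Each frame contains one unit. Its remaining lanes are filled with *private* blocks, each of which appears in just one frame of the tour. Instruction $i$ contributes the following replays, for those units that it has.

| Unit | Number of replays |
|---|---|
| $F$, $B_4^1$, and each $M_g$ | $2$ each |
| $V_i$ | $5$ |
| $R_i$ | $2h_i+h_i^0+4$ |
| $R_i''$, if $i$ is a reading instruction | $4$ |
| $C_1$, or $C_3$ if $i$ is a reading instruction | $3h_i+7$ |

A halting test also contributes one *halting segment*. It has three frames, containing $B_\ell^1$, then $B_\ell^1$ again, then $C_\ell$, each completed with private blocks.

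A *tour* consists of the working segments in program order, followed by all the replays and halting segments. Each segment or replay is preceded by its own *separator*, a pattern of three private blocks. The last step of a tour returns to the first separator.

There is one tour for each vector of outcomes, and tours differ only inside their working segments. The *null tour* has all outcomes $0$. Each instruction contributes $O(D)$ segments and replays of length $O(D)$, so the common length of the tours is $\tau=O(D^2S)$. The appearances of the reserved groups define the feeding schedule.

Finally, add one *spare* block in each lane. Spare blocks appear in no tour.

**Step 2: Counting uses.** A *pair* $(a,b)$ consists of a block or reserved group $a$ and a block $b$. A step from frame $X$ to frame $Y$ *uses* the pair if $a\in X$ and $b\in Y$. The pair is *strong* if $a$ belongs to a unit and $b$ belongs to its successor. Otherwise it is *weak*.

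The two tables give the following bounds, valid in every tour, for the strong pairs leaving the units of instruction $i$.

| Strong pairs leaving | Uses per tour |
|---|---|
| $F$, $M_g$ | $2$ or $3$ |
| $R_i''$, $B_t^0$, $B_t^1$ | at least $4$ |
| $V_i,\ V_i',\ R_i,\ R_i'$ | between $4$ and $3h_i+6$ |
| $C_t$ | at least $3h_i+7$ |

For example, $(V_i,V_i')$ is used five times in replays of $V_i$, and $2h_i$ times in replays of the units $M_g$ with target $i$. It is also used at most $h_i$ times in slots, and at most once from row 1. The chain $B^1$ is traversed in two replays of $F$ and two of $B_4^1$.

We claim that *every weak pair is used at most once per tour*. This is clear if the pair involves a private block, so suppose it does not. It is then not used in a replay, since that would make it strong. If it is used in a halting segment, it leaves $B^1_\ell$ and is used there once; everywhere else $B^1_\ell$ is followed by a separator. Otherwise it is used only in working segments. There, every unit except the $V_j,V_j',V_j''$ appears at most once per tour, and two of these exceptional units in consecutive frames always form a strong pair. This proves the claim.

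Assign *levels* to the weak pairs as follows.

- **Level 3:** pairs from a private block to a block of the next frame.
- **Level 2:** for a halting test, pairs from $B_\ell^1$ to $B_\ell^1$ or to $C_\ell$.
- **Level 1:** pairs from $C_2$ to $F$, from $C_{4g}$ to $M_g$, and from $C_\ell$ to the separator that follows its working segment.
- **Level 0:** all other weak pairs.

The pattern following a private block does not depend on the outcomes. Hence every pair of positive level is used *exactly* once in every tour.

Write $c(a,b)$ for the common count from the neurons of $a$ to those of $b$. This will be well defined, because only patterns will fire once the blocks have been made. The *balance* of a test $j$ is
$$\gamma_j=c(V_j,V_j')-c(R_j,R_j').$$
It has two properties.

**(B1)** The null tour leaves $\gamma_j$ unchanged. It uses the first pair $5+2h_j+h_j^0$ times and the second $(2h_j+h_j^0+4)+1$ times.

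**(B2)** The working segment of $i$ adds exactly $2DU_{ij}$ more to $\gamma_j$ with outcome $1$ than with outcome $0$. The slots account for a difference of $\Delta_{ij}$. When $i=j$, the step from row 1 adds $+1$ instead of $-1$.

Let $\varphi_j$ be the change in $\gamma_j$ from the start of the null tour until row 1 of test $j$. Each step changes at most one balance, since all the $V_j'$ and $R_j'$ lie in lane 3. Therefore $\sum_j|\varphi_j|\le\tau$.

**Step 3: The curriculum.** For a block $a$, let $a^+$ be the pattern made of $a$ and two spare blocks. Apply Lemma 8 to our blocks, listing all patterns that occur in tours and all patterns $a^+$. We may take $N=O(\tau)$, so the failure probability is $O(\tau^2k^2/n)\le\delta$ when $C$ is large enough. Assume success. *The rest of the proof is deterministic.*

The teacher now forces the following sequences of caps.

1. **Head starts.** For each pair $(a,b)$ of level $\nu\ge1$, make $\nu(D+1)$ presentations that fire $a^+$ and then $b^+$. Each adds one to $c(a,b)$. Every other count between blocks that it changes involves a spare block.
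2. **Initial registers.** In the same way, add to $c(V_j,V_j')$ or to $c(R_j,R_j')$ until $\gamma_j=2Dx_j-D-\varphi_j$ for each test $j$, where $x_j$ is the initial value of the register.
3. **Practice.** Let $W=O(D\tau)$ be the number of presentations in the first two parts, and put $J_0=W+\tau+D$. In one last presentation, run through $J_0$ null tours, reserved groups included, ending at the first separator.

Let $L=O(D\tau^2)$ be the total number of steps in these three parts. Before starting them, the teacher raises each pattern's handle to strength at least $L+D$ by presenting it alone. A pattern is then forced by including its handle in the stimulus. This works by Lemma 6, since at most $3k$ neurons fire and all counts from $A$ and from the reserved groups are at most $L$. The whole curriculum has $O(\tau L)=O(D\tau^3)$ stimuli and depends only on $\mathcal M$ and $D$. The handles are never presented again.

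**Step 4: The area follows the intended sequence.** Fix an input stream, and consider the tours whose outcomes are those of the addition program on this stream. We prove by induction on time that the area follows them until the program halts.

Suppose it has done so up to the current frame $X$. Including practice, it has completed $J\ge J_0$ tours and part of another. Say that a pair *beats* another if its count is larger by at least $D$. We have three comparisons.

**(C1)** *If $\pi$ is used at least $q+1$ times in every tour and $\pi'$ at most $q$ times in every tour, then $\pi$ beats $\pi'$.* Indeed $q\le\tau$, and
$$c(\pi)-c(\pi')\ge J(q+1)-W-(J+1)q=J-W-q\ge D .$$
In particular, strong pairs beat weak pairs, and pairs of positive level beat pairs that end in a spare block.

**(C2)** *Among weak pairs without spare blocks, a higher level beats a lower level.* A pair of level $\nu$ has count at most $\nu(D+1)+J+1$. If $\nu\ge1$, its count is at least $\nu(D+1)+J$.

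**(C3)** *At row 1 of test $j$ we have $\gamma_j=2Dx_j-D$, where $x_j$ is the current value of the register.* If all earlier outcomes had been $0$, then (B1) and the definition of $\varphi_j$ would give this formula with the initial value of $x_j$. By (B2), each earlier outcome $1$ of an instruction $i$ adds $2DU_{ij}$ to both sides. Hence $(V_j,V_j')$ beats $(R_j,R_j')$ if $x_j>0$, and the reverse holds if $x_j\le0$.

Let $Y$ be the intended next pattern. Call a pair $(a,b)$ a *rival* if $a\in X$ and $b\notin Y$. Counts from $X$ to neurons outside all blocks are zero. By Lemma 6 and Lemma 8(3), it suffices to find, for each block of $Y$, a pair from $X$ to that block that beats every rival.

*Case 1: $X$ contains a private block.* Every block of $Y$ receives a pair of level 3, and no rival has level 3. No rival is strong, because the unit in $X$, if any, either has no successor or has its successor in $Y$. So (C1) and (C2) apply.

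*Case 2: $X$ is a row of a working segment, other than the last row of a halting test with outcome $1$.* No pair of level 2 or 3 leaves $X$, and every pair of level 1 leaving $X$ ends in $Y$. So all weak rivals have level 0. By the first table, every block of $Y$ receives a strong pair or a pair of level 1 from $X$. This settles the step unless some rival is strong, which happens in exactly three situations. In each of them there is one unit whose successor is not in $Y$, and every block of $Y$ receives a strong pair.

- *Row 1.* The strong rival is $(R_i,R_i')$ if $z=1$, and $(V_i,V_i')$ if $z=0$. By (C3) it is beaten by the other of these two pairs, which supplies lane 3. It is used at most $3h_i+6$ times per tour. So by (C1) it is also beaten by the pairs from $C_1$ to $C_2$, which supply lanes 1 and 2.
- *Row 3 with $z=0$.* The strong rivals lead from $F$ to $B_4^1$ and are used at most three times per tour. The blocks of $Y$ receive strong pairs from $C_3$ and $R_i''$, which are used at least four times. Apply (C1).
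- *Row $4g+1$ with $z\ne\sigma_g$.* The strong rival leads from $M_g$ to $V_{j_g}$ and is used at most three times per tour. The blocks of $Y$ receive strong pairs from $C_{4g+1}$ and $B_{4g+1}^z$, which are used at least four times. Apply (C1).

This completes the induction while input is being fed. If the stimuli stop, the reserved groups disappear from the frames and all later reading outcomes are $1$. We relied on a pair from a reserved group only at row 3 with $z=0$, which then never occurs. So the induction continues to hold.

It remains to consider the last row $X=C_\ell\cup B_\ell^1$ of a halting test with outcome $1$. Here take $Y=X$. No strong pair leaves $X$, every block of $X$ receives a pair of level 2 from $B_\ell^1$, and all rivals have level at most 1. So $X$ fires again. Without further stimuli, only counts from $X$ to $X$ increase, and $X$ fires forever. These patterns, for the two halting tests, are $A_{\rm acc}$ and $A_{\rm rej}$. This proves (2).

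Row 4 of a working segment displays its outcome, which proves (1). Before halting, every frame contains a private block or a unit $C_t$ that is absent from the next frame, which proves (3). ∎

### Proofs of the consequences

*Proof of Theorem 3.* Counter machines are universal (Minsky, 1967). Precisely, there is one machine with finitely many states and finitely many nonnegative counters, using increments, decrements and zero tests, with the following property. Started with the number of $(M,w)$ in its first counter and zero in the others, it accepts, rejects or runs forever as $M$ does on $w$.

Add an initial state that increments the first counter while the input bit is $0$, and starts this machine at the first $1$. The result is a circuit machine whose size is an absolute constant. Apply Theorem 1, with $\tau=O(D^2)$. ∎

*Proof of Corollary 4.* With probability at least $1-\delta$, the graph of $A$ is one for which some choice of input synapses and tie-breaks makes the training in Theorem 3 succeed. Fix such a choice, which is a finite object. The weights and the cap after feeding a number $e$ are then computable from $e$, and the weights are rational. From that moment there is no input, and every cap wins by a strict margin. The cap becomes constant exactly when the pair numbered $e$ halts. ∎

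*Proof of Theorem 5.* Encode the configurations of $M$ on at most $s$ cells by strings of a fixed length $\Theta(s)$. A multitape machine can transform such a string into the encoding of the configuration $s$ steps later in time $O(s)$, leaving halted configurations unchanged.

By Pippenger and Fischer (1979), $t$ steps of a fixed multitape machine can be simulated by a Boolean circuit of size $O(t\log t)$. So this transformation has a circuit of size $O(s\log s)$.

Build a circuit machine that copies its input bits into its state in the first step. In each later step it applies this circuit, and accepts or rejects if $M$ has done so. It has size $S=O(s\log s)$ and halts within $\lceil T/s\rceil+2$ steps. By Theorem 1, each of these takes $O(D^2s\log s)$ steps of the area. ∎

## 4 Discussion

Random connectivity, local inhibition and Hebbian plasticity suffice for universal computation in a single area. Separate areas and long-range interneurons can make computation faster and training simpler. The finite state machine of Dabagia et al. (2024), for instance, takes two steps per symbol. They are not needed for universality, because the timing and routing that they supply can be learned as sequences. In our construction replay has a precise job: it keeps the growth rates of competing synapses in the right order, whatever data the area happens to process.

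The result has three limitations.

1. **Unbounded weights.** Dividing all weights by a common factor after each step changes no cap, but their ratios remain unbounded. Some unbounded quantity is necessary for a finite network to be universal. Our proof does not cover homeostasis that normalizes each neuron separately, which Dabagia et al. apply between presentations in their memorization theorems. Whether a single area is universal under that rule is open.
2. **Sparse caps.** We take $k$ below $\sqrt n$, by a factor of order $D^2$ for the universal area, so that the blocks are disjoint. For larger $k$, a neuron shared by two blocks would gain weight faster than its neighbors, and a new idea seems to be needed.
3. **A designed curriculum.** The teacher knows the machine, though nothing about the brain being taught. It remains to understand which machines an area acquires from natural streams of stimuli, and whether protective replay can arise without being taught.
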